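# The Critical Conjugate Gradient Coefficient of the Inertial Derivative-Free Projection Method at Interior Solutions With Symmetric Positive Definite Jacobian

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The inertial derivative-free projection method for convex constrained monotone equations uses the parameter $\beta_k=c\|T(v_k)\|/\|d_{k-1}\|$. We show that $c=1$ is a threshold for the worst-case dependence of its root convergence factor $R$ on the line search constant $\sigma$. We assume a Lipschitz operator, summable inertial parameters, and an interior solution at which the operator has a symmetric positive definite Jacobian and a quadratic remainder. If no trial step size is the reciprocal of an eigenvalue, then every starting pair gives $1-R\ge K/\log(1/\sigma)$ for $c<1$, and $1-R\ge K\sigma^{2/3}$ for $c=1$. For every $c>1$ there is an open class of Jacobians for which an open set of starting pairs gives $1-R=\Theta(\sigma)$, provided that $\sigma$ is small and the first two inertial parameters are positive. This is the worst possible order.

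**INDEX TERMS** Monotone equation, inertial projection method, conjugate gradient parameter, line search, convergence factor.

## I. INTRODUCTION

Let $\mathbf E\subset\mathbf R^n$ be closed and convex, and let $T:\mathbf R^n\to\mathbf R^n$ be monotone and Lipschitz continuous. We study the equation

$$T(y)=0,\qquad y\in\mathbf E. \tag{1}$$

Many derivative-free methods for (1) combine a conjugate gradient (CG) direction with the hyperplane projection of Solodov and Svaiter [1]. Sun and Liu [2] did so with a direction that goes back to Cheng [3]. Abubakar, Kumam and Ibrahim [4] added an inertial step and used

$$\beta_k=c\,\frac{\|T(v_k)\|}{\|d_{k-1}\|},\qquad c=0.01 .$$

The value of $c$ plays no role in their convergence analysis, but it matters in their experiments. For $c=0.01,\ 0.5,\ 1.5,\ 2$, one test takes $16,\ 16,\ 74,\ 530$ iterations [4, Table 3, Problem 6]. Does the method change its behavior at some value of $c$?

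The closest rate results known to us are those for general derivative-free projection schemes; see Jin, Wang and Deng [5, Theorems 4.2 and 4.3] and their references. Under a local error bound or strong monotonicity, the projection step contracts by a factor $1-K\sigma^2$, where $\sigma$ is the line search constant. These results need less regularity than ours. However, they use the direction only through a descent inequality and a norm bound, so they show no threshold in $c$. The dependence on $\sigma$ matters because $\sigma$ is small in practice: $10^{-2}$ in [4], and as small as $10^{-4}$ in [6].

We show that the threshold is $c=1$. Let $R$ be the root convergence factor, so that $1/(1-R)$ measures the asymptotic number of iterations per digit. For summable inertia and an interior solution with symmetric positive definite Jacobian (Assumptions 1 and 2), we prove the following.

| Coefficient | $1/(1-R)$ | Scope |
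|---|---|---|
| any $c\geq0$ | $O(1/\sigma)$ | all starts |
| $0\le c<1$ | $O(\log(1/\sigma))$ | all starts, nonresonant Jacobian |
| $c=1$ | $O(\sigma^{-2/3})$ | all starts, nonresonant Jacobian |
| $c>1$ | $\Theta(1/\sigma)$ | an open class of Jacobians and an open set of starts; $\sigma$ small, $\theta_0,\theta_1>0$ |

Here "nonresonant" means that no trial step size is the reciprocal of an eigenvalue. To our knowledge, the logarithmic bound is new even for $c=0$, where we show that it is attained. The slow runs for $c>1$ follow attracting rays that are not eigendirections, along which every trial step is only just accepted. Studying a method through its normalized residuals is an idea of Akaike [7] and Forsythe [8].

Section II states the algorithm and the assumptions. Section III contains the proofs, Section IV gives examples, and Section V concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $P_{\mathbf E}$ is the projection onto $\mathbf E$, and $P_g=I-gg^T$ for a unit vector $g$.

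## II. ALGORITHM AND ASSUMPTIONS

*Assumption 1:*

- (a) $\mathbf E$ is closed and convex, and $T$ is monotone and $L$-Lipschitz on $\mathbf R^n$.
- (b) There are a point $y^*\in\operatorname{int}\mathbf E$ and a symmetric positive definite matrix $A$ such that $T(y)=A(y-y^*)+O(\|y-y^*\|^2)$ as $y\to y^*$.

We translate so that $y^*=0$. The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n\le L$.

*Assumption 2:* $\theta_k\in[0,1)$ for all $k$, and $\sum_k\theta_k<\infty$.

*Algorithm 2.1 (the method of [4], with coefficient $c$ and zero tolerance):*

**(S.0)** Choose $c\ge0$, $\zeta>0$, $\rho\in(0,1)$, $\sigma\in(0,\frac12]$ and $y_{-1},y_0\in\mathbf E$. Put $\Gamma=\{\zeta\rho^i:i=0,1,\dots\}$ and $k=0$.

**(S.1)** Put $v_k=y_k+\theta_k(y_k-y_{k-1})$ and $r_k=T(v_k)$. Stop if $r_k=0$.

**(S.2)** Put $d_0=-r_0$ and, for $k\geq1$,

$$d_k=-\Big(1+\beta_k\frac{r_k^Td_{k-1}}{\|r_k\|^2}\Big)r_k+\beta_kd_{k-1},\qquad \beta_k=c\frac{\|r_k\|}{\|d_{k-1}\|}. \tag{2}$$

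**(S.3)** Let $\alpha_k$ be the largest $\alpha\in\Gamma$ with

$$-T(v_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{3}$$

**(S.4)** Put $x_k=v_k+\alpha_kd_k$, $p_k=T(x_k)$ and

$$y_{k+1}=P_{\mathbf E}[v_k-\gamma_kp_k],\qquad \gamma_k=\frac{p_k^T(v_k-x_k)}{\|p_k\|^2}. \tag{4}$$

Increase $k$ by one and return to (S.1).

*Definition 2.2:* The root convergence factor of a run is $R=\limsup_k\|y_k-y^*\|^{1/k}$, with $R=0$ if the run stops. The matrix $A$ is *nonresonant* if

$$\delta:=\inf\{|1-\alpha\lambda_i|:\alpha\in\Gamma,\ 1\le i\le n\}>0.$$

Since $\Gamma$ accumulates only at $0$, nonresonance holds for an open set of positive definite matrices of full measure.

*Remark 2.3:* Put $g_k=r_k/\|r_k\|$. Formula (2) says that $-d_k=\|r_k\|(g_k+w_k)$, where $w_0=0$ and

$$w_{k+1}=\frac{c\,P_{g_{k+1}}(g_k+w_k)}{\sqrt{1+t_k^2}},\qquad t_k:=\|w_k\|\le c. \tag{5}$$

In particular $w_k\perp g_k$. If $g_k$ does not move, then $t_{k+1}=ct_k/\sqrt{1+t_k^2}$. This recursion has a positive fixed point, $t_*=\sqrt{c^2-1}$, exactly when $c>1$.

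## III. CONVERGENCE RESULTS

Assumptions 1 and 2 hold throughout, and we consider only runs that do not stop.

### A. A BOUND FOR EVERY COEFFICIENT

The first two lemmas are standard hyperplane projection estimates, with the term $p_k^Tx_k$ retained. Put

$$\Lambda=2L+\max\Big\{\frac1\zeta,\ \frac{(L+\sigma)\sqrt{1+c^2}}{\rho}\Big\},\qquad \mu_k=\frac{p_k^Tx_k}{\|x_k\|^2}\geq0 .$$

*Lemma 3.1:* The line search terminates, $\alpha_k\ge\underline\alpha:=\min\{\zeta,\rho/((L+1)(1+c^2))\}$, and

$$\|y_{k+1}\|^2\le\|v_k-\gamma_kp_k\|^2\le\Big(1-\frac{2\sigma\mu_k}{\Lambda^2}\Big)\|v_k\|^2-\gamma_k^2\|p_k\|^2. \tag{6}$$

*Proof:* By Remark 2.3, $r_k^Td_k=-\|r_k\|^2$ and $\|r_k\|\le\|d_k\|\le\sqrt{1+c^2}\|r_k\|$. So (3) holds whenever $\alpha(L+\sigma)\|d_k\|^2\le\|r_k\|^2$. Therefore

$$\alpha_k\ge\min\Big\{\zeta,\frac{\rho\|r_k\|^2}{(L+\sigma)\|d_k\|^2}\Big\}\ge\underline\alpha .$$

Put $h_k=\alpha_k\|d_k\|$. The same bound gives $\|r_k\|\le(\Lambda-2L)h_k$, so $\|p_k\|\le(\Lambda-L)h_k$. Also $0<\|p_k\|\le L\|x_k\|$. Hence

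$$\|v_k\|\le h_k+\|x_k\|\le\Lambda\,h_k\|x_k\|/\|p_k\|.$$

By (3), $\gamma_k\ge\sigma h_k^2/\|p_k\|^2$, so $\gamma_kp_k^Tx_k\ge\sigma\mu_k\|v_k\|^2/\Lambda^2$. Now (6) follows from $0\in\mathbf E$ and the identity

$$\|v_k-\gamma_kp_k\|^2=\|v_k\|^2-2\gamma_kp_k^Tx_k-\gamma_k^2\|p_k\|^2. \qquad\blacksquare$$

*Lemma 3.2:* For every $c\ge0$ and every starting pair, $R\le1-\sigma\lambda_1/\Lambda^2$.

*Proof:* By (6), $\max\{\|y_k\|,\|y_{k-1}\|\}$ grows by at most a factor $1+2\theta_k$ per iteration. So $y_k$, $v_k$ and $x_k$ are bounded.

For some $\varepsilon>0$ we have $T(x)^Tx\ge\frac12\lambda_1\|x\|^2$ when $\|x\|\le\varepsilon$. When $\|x\|>\varepsilon$, monotonicity gives $T(x)^Tx\ge T(\varepsilon x/\|x\|)^Tx\ge\frac12\lambda_1\varepsilon\|x\|$. Thus $\inf\mu_k>0$, and for some $\omega\in(0,1)$,

$$\|y_{k+1}\|\le\omega\big((1+\theta_k)\|y_k\|+\theta_k\|y_{k-1}\|\big).$$

For any $\omega'>\omega$ we eventually have $\omega(1+\theta_k+\theta_k/\omega')\le\omega'$, so $\|y_k\|/\omega'^k$ is bounded. Hence $R\le\omega$.

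It follows that $x_k\to0$ and $\liminf\mu_k\ge\lambda_1$. Repeating the argument for large $k$ gives $R\le(1-2\sigma\lambda_1/\Lambda^2)^{1/2}$. ∎

### B. COEFFICIENTS AT MOST ONE

In this subsection $c\le1$ and $A$ is nonresonant. Constants, including those in $O(\cdot)$, depend only on $c,\zeta,\rho,L,\lambda_1,\delta$. The symbol $o(1)$ refers to $k\to\infty$ along one run, with $\sigma$ fixed. Put

$$q_k=\frac{p_k}{\|r_k\|},\qquad s_k=q_k^T(g_k+w_k).$$

By (3) and (4),

$$s_k\ge\sigma\underline\alpha,\qquad \gamma_k=\alpha_ks_k/\|q_k\|^2. \tag{7}$$

In particular, every $o(1)$ term is also $o(s_k)$.

*Lemma 3.3:* If $R>\frac12$, then $v_k=y_k+o(\|y_k\|)$ and

$$q_k=g_k-\alpha_kA(g_k+w_k)+o(1),\qquad \frac{r_{k+1}}{\|r_k\|}=g_k-\gamma_kAq_k+o(1). \tag{8}$$

*Proof:* Let $k$ be large. By (6), the projection in (4) is inactive. So $p_k^Ty_{k+1}=p_k^Tx_k$, which gives $\|y_{k+1}\|\ge\mu_k\|x_k\|/L$. By (3), $\sigma h_k\le\|p_k\|\le L\|x_k\|$, so $\|v_k\|\le(1+L/\sigma)\|x_k\|$. Hence $\|y_{k+1}\|\ge\kappa_\sigma\|v_k\|$ for some $\kappa_\sigma>0$ that may depend on $\sigma$.

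If $\|v_k\|\ge\frac12\|y_k\|$, it follows that

$$\|v_{k+1}-y_{k+1}\|\le\theta_{k+1}(1+2/\kappa_\sigma)\|y_{k+1}\|\le\tfrac12\|y_{k+1}\|.$$

So the inequality $\|v_k\|\ge\frac12\|y_k\|$ persists once it holds for a large $k$. It does hold for arbitrarily large $k$, since otherwise (6) gives $R\le\frac12$. This proves the first claim.

Finally, $\frac12\lambda_1\|v_k\|\le\|r_k\|\le L\|v_k\|$ for large $k$, and $\|x_k\|=O(\|v_k\|)$. Assumption 1(b) now gives (8). ∎

Call iteration $k$ *$\eta$-short* if $\gamma_k\|q_k\|\le\eta$.

*Lemma 3.4:* There are constants $\eta,C>0$ with the following property. If $R>\frac12$, then from some index on, the number of consecutive $\eta$-short iterations is at most $C\log(1/\sigma)$ when $c<1$, and at most $C\sigma^{-2/3}$ when $c=1$.

*Proof:* Let $(m,\kappa_0)=(1,1-c)$ if $c<1$, and $(m,\kappa_0)=(3,\frac14)$ if $c=1$. We have $t/\sqrt{1+t^2}\le t-t^3/4$ on $[0,1]$, and $\|P_{g_{k+1}}g_k\|\le\|g_{k+1}-g_k\|$. So (5) gives

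$$t_{k+1}\le t_k-\kappa_0t_k^m+\|g_{k+1}-g_k\|. \tag{9}$$

Let $\tau\in(0,1)$ be a small constant. The requirements imposed on it below do not involve $\eta$ or $\sigma$.

*Step 1: the step size becomes constant.* By (7) and (8), a late $\eta$-short iteration has $s_k=O(\eta)$ and $\|g_{k+1}-g_k\|=O(\eta)$. Choose $\eta$ so that

$$s_k\le\tau,\qquad\|g_{k+1}-g_k\|\le\tfrac12\kappa_0(\tau/2)^m$$

in every such iteration.

Consider a late block of consecutive $\eta$-short iterations. By (9), $t_k$ falls by at least $\frac12\kappa_0(\tau/2)^m$ when $t_k\ge\tau/2$, and $t_{k+1}\le\tau$ otherwise. After discarding a bounded number of initial iterations, we may therefore assume that $t_k\le\tau$ throughout the block.

Put $b_k=1-\alpha_kg_k^TAg_k$. By (8), $s_k=1-\alpha_k(g_k+w_k)^TA(g_k+w_k)+o(1)$. Hence

$$|b_k|=O(s_k+t_k)=O(\tau). \tag{10}$$

Since $\|g_{k+1}-g_k\|\le\tau$, consecutive step sizes in the block have ratio $1+O(\tau)$. They lie in $\Gamma$, so for small $\tau$ they all have a common value $\alpha$.

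*Step 2: $b_k$ decreases in proportion to $s_k$.* Put $B=I-\alpha A$. Then $b_k=g_k^TBg_k$, $\|Bg_k\|\ge\delta$ and $q_k=Bg_k+O(\tau)$. For small $\tau$, (7) shows that $\gamma_k/s_k$ lies between two positive constants. Normalizing the second relation in (8) gives

$$g_{k+1}-g_k=-\gamma_k\big(P_{g_k}ABg_k+O(\tau)\big).$$

By (10), $P_{g_k}Bg_k=Bg_k+O(\tau)$. So, for small $\tau$,

$$b_{k+1}-b_k=-2\gamma_k\big((Bg_k)^TA(Bg_k)+O(\tau)\big)\le-\lambda_1\delta^2\gamma_k .$$

Together with (9), this gives a constant $C_1$ such that, inside the block,

$$b_{k+1}\le b_k-s_k/C_1,\qquad t_{k+1}\le t_k-\kappa_0t_k^m+C_1s_k .$$

*Step 3: counting.* Put $V_k=b_k+t_k/(2C_1^2)$. Then

$$V_{k+1}\le V_k-\frac{s_k}{2C_1}-\frac{\kappa_0t_k^m}{2C_1^2}.$$

By (7) and (10), $V_k$ is bounded and $\sigma+|V_k|^m=O(s_k+t_k^m)$. Hence, for a constant $\kappa>0$,

$$V_{k+1}\le V_k-\kappa(\sigma+|V_k|^m).$$

Put $\varepsilon=\sigma^{1/m}$. At most $1+2\varepsilon^{1-m}/\kappa$ indices have $|V_k|\le\varepsilon$. For each $j\ge0$, at most $2+2(2^j\varepsilon)^{1-m}/\kappa$ indices have $2^j\varepsilon<|V_k|\le2^{j+1}\varepsilon$. Only $O(\log(1/\sigma))$ values of $j$ occur. The total is $O(\log(1/\sigma))$ for $m=1$ and $O(\sigma^{-2/3})$ for $m=3$. ∎

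*Theorem 3.5:* Suppose that Assumptions 1 and 2 hold, $0\le c\le1$, and $A$ is nonresonant. There is $K=K(c,\zeta,\rho,L,\lambda_1,\delta)>0$ such that, for every $\sigma\in(0,\frac12]$ and every starting pair,

$$R\le1-\frac{K}{\log(1/\sigma)}\quad\text{if }c<1,\qquad R\le1-K\sigma^{2/3}\quad\text{if }c=1 .$$

*Proof:* We may assume that $R>\frac12$. By (6) and Lemma 3.3, $\|v_{k+1}\|\le(1+o(1))\|v_k\|$. A late iteration that is not $\eta$-short has $\gamma_k\|p_k\|\ge\frac12\eta\lambda_1\|v_k\|$. For such an iteration,

$$\|v_{k+1}\|^2\le\big(1-\tfrac14\eta^2\lambda_1^2+o(1)\big)\|v_k\|^2 .$$

Let $N_\sigma$ be the integer part of the bound in Lemma 3.4. Any $N_\sigma+1$ consecutive late iterations include one that is not $\eta$-short. Thus $R\le(1-\frac14\eta^2\lambda_1^2)^{1/(2N_\sigma+2)}$, which gives the claim. ∎

### C. COEFFICIENTS ABOVE ONE

Now let $c>1$ and $t_*=\sqrt{c^2-1}$. Fix nonempty compact sets $J_2\subset(0,c^{-2})$ and $J_3\subset(c^{-2},c^{-1})$. For $\epsilon>0$ and $\alpha\in\Gamma$, consider the condition

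**(H)** $\alpha A$ has an eigenvalue $a_2\in J_2$ and an eigenvalue $a_3\in J_3$. Moreover, $a_1:=\alpha\lambda_1<\epsilon$ and $\lambda_2>(1+a_1)\lambda_1$.

If $J_2$ and $J_3$ have interior points, then (H) holds on a nonempty open set of symmetric positive definite matrices in each dimension $n\ge3$. It places no upper bound on $\lambda_n$.

*Lemma 3.6:* There is $\epsilon=\epsilon(c,J_2,J_3)\in(0,1)$ with the following property. If (H) holds, then for $s\in[0,\epsilon]$ there are orthonormal vectors $g,e$ and a number $\nu$, all continuous in $s$, such that $f=g+t_*e$ and $q=g-\alpha Af$ satisfy

$$Aq=\nu g,\qquad q^Tf=s,\qquad\|q\|^2\ge1-1/c,\qquad0<\nu<2\lambda_1. \tag{11}$$

Moreover, put $G=fg^T+(e-t_*g)e^T$ and $N=A-\alpha A^2G$. Then $Ng=\nu g$, and the other $n-1$ eigenvalues of $N$ have real parts greater than $\nu$.

*Proof:* Let $W$ be spanned by orthonormal eigenvectors of $\alpha A$ for $a_1,a_2,a_3$. We seek $g,f\in W$, with coordinates $X_i$ and $Y_i$ respectively. The equation $Aq=\nu g$ reads $(a_i-\alpha\nu)X_i=a_i^2Y_i$. It holds if we put

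$$\alpha\nu=a_1-a_1^2\frac{Y_1}{X_1},\qquad X_i=\frac{a_i^2Y_i}{a_i-\alpha\nu}\quad(i=2,3).$$

For the unknowns $X_1,Y_1,Y_2,Y_3$, consider the system

$$\sum Y_i^2=c^2,\qquad\sum a_iY_i^2=1-s,\qquad\sum(X_i-a_iY_i)Y_i=s,\qquad\sum X_i^2=1 .$$

At $a_1=s=0$ we have $X_i=a_iY_i$ for $i=2,3$, and the third equation becomes $X_1Y_1=0$. Take $Y_1=0$. Since $a_2<c^{-2}<a_3$, the first two equations have a solution with $Y_2,Y_3>0$. The fourth has a solution $X_1>0$ with

$$X_1^2=1-a_2^2Y_2^2-a_3^2Y_3^2\ge1-\max J_3>1-1/c .$$

The Jacobian of the system is nonsingular at this point. Indeed, the third equation determines the variation of $Y_1$, the first two then determine those of $Y_2,Y_3$, and the fourth determines that of $X_1$.

By the implicit function theorem, the solution continues to $a_1,s\in[0,\epsilon]$, uniformly for $(a_2,a_3)\in J_2\times J_3$. For small $\epsilon$ it satisfies $|Y_1/X_1|\le1$ and $(X_1-a_1Y_1)^2\ge1-1/c$. Thus $|\nu-\lambda_1|\le a_1\lambda_1$, and (11) holds. The system also gives $\|g\|=1$, $g^Tf=1$ and $\|f\|=c$. So $e=(f-g)/t_*$ is a unit vector orthogonal to $g$.

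Next, $Ng=Aq=\nu g$. On $W^\perp$ we have $N=A$, with eigenvalues at least $\lambda_2>\nu$.

The space $W$ is invariant under $N$. Also $\|G\|=c$, because $f$ and $e-t_*g$ are orthogonal and both have norm $c$. On $W$, for $\operatorname{Re}z=2\lambda_1$ and small $\epsilon$,

$$\|(A-zI)^{-1}\alpha A^2G\|\le c\max_i\frac{a_i^2}{|a_i-2a_1|}<1,$$

since $c\max J_3<1$. So no eigenvalue of $(A-\vartheta\alpha A^2G)|_W$ meets this line as $\vartheta$ runs from $0$ to $1$. If $2\epsilon<\min J_2$, exactly one eigenvalue lies to its left at $\vartheta=0$, and hence at $\vartheta=1$. That eigenvalue is $\nu$. ∎

To show that these rays attract, we describe one iteration for $T=A$, with step size $\alpha$ and without inertia or constraint. A *state* is a triple $Z=(g,e,t)$ with $g,e$ orthonormal and $t>0$. Put

$$q(Z)=g-\alpha A(g+te),\qquad\gamma(Z)=\frac{\alpha\,q(Z)^T(g+te)}{\|q(Z)\|^2}.$$

The next state $F(Z)=(g^+,e^+,t^+)$ is given by

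$$g^+=\frac{g-\gamma Aq}{\|g-\gamma Aq\|},\qquad t^+e^+=\frac{c\,P_{g^+}(g+te)}{\sqrt{1+t^2}} .$$

Define the *defect* $D(Z)=(\xi,\chi)$ by

$$\xi=P_gA\big(g-\alpha A(g+t_*e)\big),\qquad\chi=t-t_* .$$

Let $Z_\sigma=(g,e,t_*)$ be given by Lemma 3.6 with $s=2\sigma\alpha c^2$. Then $D(Z_\sigma)=0$. By (11), for small $\sigma$ the number $\omega:=1-\gamma(Z_\sigma)\nu$ lies in $(0,1)$ and satisfies

$$1-\omega\le\frac{4c^3}{c-1}\,\alpha^2\lambda_1\sigma. \tag{12}$$

In particular $F(Z_\sigma)=Z_\sigma$, and $F$ is smooth near $Z_\sigma$.

*Lemma 3.7:* For every sufficiently small $\sigma$ there are a neighborhood $U$ of $Z_\sigma$, a norm $|\cdot|$ and numbers $\kappa<1$ and $C$ such that

$$|D(F(Z))|\le\kappa|D(Z)|,\qquad\|F(Z)-Z\|\le C|D(Z)|\qquad(Z\in U).$$

*Proof:* Write $\simeq$ for equality up to $o(\|D(Z)\|)$ as $Z\to Z_\sigma$, with coefficients evaluated at $Z_\sigma$. Put $\tilde\gamma=\gamma(Z_\sigma)/\omega>0$ and $\ell=\alpha P_gA^2e$. Since $P_gAq=\xi-\alpha\chi P_gA^2e$,

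$$\Delta:=g^+-g\simeq-\tilde\gamma(\xi-\chi\ell),\qquad g^T\Delta\simeq0 .$$

At any nearby state,

$$P_{g^+}(g+te)=te-\Delta-t(e^T\Delta)g+O(\|\Delta\|^2),$$

and this vector has norm $t-e^T\Delta+O(\|\Delta\|^2)$. The derivative of $ct/\sqrt{1+t^2}$ at $t_*$ is $c^{-2}$. Therefore

$$\chi^+\simeq c^{-2}\chi-e^T\Delta,\qquad e^+-e\simeq-(e^T\Delta)g-\frac{\Delta-(e^T\Delta)e}{t_*}.$$

This proves the second inequality of the lemma.

It also shows that $g+t_*e$ changes by $(e^T\Delta)(e-t_*g)\simeq G\Delta$. Differentiating $\xi$ and using $Aq=\nu g$ at $Z_\sigma$, we get $\xi^+\simeq\xi+P_g(N-\nu I)\Delta$. Put $M=P_g(N-\nu I)P_g+gg^T$. Then

$$\xi^+\simeq(I-\tilde\gamma M)\xi+\tilde\gamma\chi M\ell,\qquad\chi^+\simeq c^{-2}\chi+\tilde\gamma\,e^T(\xi-\chi\ell). \tag{13}$$

As $\sigma\to0$, we have $\tilde\gamma\to0$, and $M$ tends to the matrix $M_0$ belonging to $s=0$. By Lemma 3.6, all eigenvalues of $M_0$ have positive real part. Let $H$ be the positive definite solution of $HM_0+M_0^TH=I$, and put $\|\xi\|_H^2=\xi^TH\xi$. For small $\sigma$ we have $\|I-\tilde\gamma M\|_H\le1-\kappa_1\tilde\gamma$, with $\kappa_1>0$ independent of $\sigma$.

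Take $|(\xi,\chi)|=\|\xi\|_H+\tilde\gamma^{1/2}|\chi|$. In this norm, the pair of right-hand sides in (13) is bounded by

$$\big(1-\kappa_1\tilde\gamma+O(\tilde\gamma^{3/2})\big)\|\xi\|_H+\big(c^{-2}+O(\tilde\gamma^{1/2})\big)\tilde\gamma^{1/2}|\chi| .$$

Both coefficients are below $1$ for small $\sigma$. Shrinking $U$ absorbs the remainders in (13). ∎

*Theorem 3.8:* Suppose that Assumptions 1 and 2 hold, $c>1$, and $\theta_0,\theta_1>0$. Suppose that (H) holds for some $\alpha\in\Gamma$, with the $\epsilon$ of Lemma 3.6. Then for every sufficiently small $\sigma$ there is a nonempty open set of starting pairs in $\mathbf E\times\mathbf E$ on which

$$\frac{\lambda_1}{\Lambda^2}\,\sigma\ \le\ 1-R\ \le\ \frac{5c^3}{c-1}\,\alpha^2\lambda_1\,\sigma .$$

*Proof:* The left inequality is Lemma 3.2. For the right one, put

$$\bar\theta=\sup_k\theta_k<1,\qquad\omega_0=\frac{1+\bar\theta}2,\qquad\omega_1=1+\bar\theta-\frac{\bar\theta}{\omega_0}.$$

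Then $\omega_1-\omega_0=(1-\omega_0)(\omega_0-\bar\theta)/\omega_0>0$. Fix $\sigma$ so small that Lemma 3.7 applies, $s=2\sigma\alpha c^2<1-\rho$, and $\omega\omega_1\ge\omega_0$. Constants may now depend on $\sigma$. When $t_k>0$, write $Z_k=(g_k,w_k/t_k,t_k)$.

*Step 1: one iteration near $Z_\sigma$.* For $T=A$ and the state $Z_\sigma$, test (3) for a trial step $\alpha'$ reads

$$1-\frac{\alpha'}{\alpha}(1-s)\ge\sigma\alpha'c^2 .$$

It holds strictly for $\alpha'=\alpha$. Its left side is negative for $\alpha'\ge\alpha/\rho$.

Shrink $U$, and suppose that $Z_k\in U$ and $\|v_k\|$ is small. Then $\alpha_k=\alpha$, the projection in (4) is inactive, and Assumption 1(b) gives

$$\frac{Ay_{k+1}}{\|r_k\|}=g_k-\gamma(Z_k)Aq(Z_k)+O(\|v_k\|). \tag{14}$$

At $Z_\sigma$, the main term on the right is $\omega g$.

*Step 2: trapping.* Suppose in addition that $\|y_k\|\le3\|v_k\|$ and that $\theta_{k+1}$ is small. Then $\|v_{k+1}-y_{k+1}\|\le4\theta_{k+1}\|v_k\|$. If $U$ is small enough, (14) and (5) give

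$$\|y_{k+1}\|\le3\|v_{k+1}\|,\qquad0<\|r_{k+1}\|\le\frac{1+\omega}2\|r_k\|,$$

$$\|Z_{k+1}-F(Z_k)\|\le C(\theta_{k+1}+\|v_k\|).$$

By Lemma 3.7,

$$|D(Z_{k+1})|\le\kappa|D(Z_k)|+C(\theta_{k+1}+\|v_k\|),$$

$$\|Z_{k+1}-Z_k\|\le C\big(|D(Z_k)|+\theta_{k+1}+\|v_k\|\big).$$

Suppose these hypotheses hold for $k_0\le j\le k$. Then $\|v_j\|$ decays geometrically on this range, and summation gives

$$\sum_{j=k_0}^k\|Z_{j+1}-Z_j\|\le C\Big(\|Z_{k_0}-Z_\sigma\|+\|v_{k_0}\|+\sum_{j>k_0}\theta_j\Big), \tag{15}$$

with $C$ independent of $k_0$ and $k$.

So if $\|y_{k_0}\|\le3\|v_{k_0}\|$ and the bracket in (15) is small enough, induction shows that the hypotheses hold for all $k\ge k_0$. Moreover, $Z_k$ converges to a state that is as close to $Z_\sigma$ as we wish. By (14), $\|r_{k+1}\|/\|r_k\|$ then converges to a number as close to $\omega$ as we wish. This number is $R$, since $y_k=v_k+o(\|v_k\|)$. In view of (12), the required inequality follows.

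Fix $k_0\ge2$ so large that $\sum_{j>k_0}\theta_j$ is small enough. It remains to meet the other conditions at $k_0$.

*Step 3: the starting pairs.* Let $g,f$ belong to $Z_\sigma$. Let $\Omega_\varepsilon$ be the set of pairs $(y_{-1},y_0)$ with

$$0<\|y_0\|<\varepsilon,\qquad0<\|v_0\|<\varepsilon\|y_0\|,$$

$$\Big\|\frac{Ay_0}{\|Ay_0\|}+g\Big\|<\varepsilon,\qquad\Big\|\frac{Av_0}{\|Av_0\|}-\frac fc\Big\|<\varepsilon .$$

Since $\theta_0>0$, the map $(y_{-1},y_0)\mapsto(v_0,y_0)$ is a linear bijection. So $\Omega_\varepsilon$ is nonempty and open, and it lies in $\mathbf E\times\mathbf E$ for small $\varepsilon$.

Put $\varsigma=\theta_1\|Ay_0\|$. All limits below are as $\varepsilon\to0$, uniformly on $\Omega_\varepsilon$. By (6), $\|y_1\|\le\|v_0\|$. Hence $y_1/\varsigma\to0$ and $Av_1/\varsigma\to g$. Also $g_0\to f/c$, so (5) gives $Z_1\to Z_\sigma$.

Define real numbers by $\hat y_1=0$, $\hat v_1=1$ and

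$$\hat y_{k+1}=\omega\hat v_k,\qquad\hat v_{k+1}=\hat y_{k+1}+\theta_{k+1}(\hat y_{k+1}-\hat y_k).$$

If $\hat y_k>0$ and $\hat y_k\ge\omega_0\hat y_{k-1}$, then $\hat v_k\ge\omega_1\hat y_k$, and so $\hat y_{k+1}\ge\omega_0\hat y_k$. This hypothesis holds for $k=2$. Thus $\hat v_k\ge\frac12\hat y_k>0$ for all $k\ge2$.

By (14), (5) and induction, for each fixed $k\geq1$,

$$Ay_k/\varsigma\to\hat y_kg,\qquad Av_k/\varsigma\to\hat v_kg,\qquad Z_k\to Z_\sigma .$$

For small $\varepsilon$, the conditions of Step 2 therefore hold at $k_0$ for every pair in $\Omega_\varepsilon$. ∎

*Remark 3.9:* Theorem 3.8 shows that Lemma 3.2 has the right order in $\lambda_1$, $L$ and $c$ as well. Take $c\ge3$, $n=3$, $T=A$, $J_2=\{\frac12c^{-2}\}$ and $J_3=\{2c^{-2}\}$. Choose $\alpha\in\Gamma$ so small that $L=\lambda_3=2/(\alpha c^2)\ge\max\{1,1/\zeta\}$. Then $\Lambda\le3cL/\rho$. For small $\lambda_1$ and $\sigma$, the runs of Theorem 3.8 satisfy

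$$\frac{\rho^2}{9}\cdot\frac{\sigma\lambda_1}{c^2L^2}\le1-R\le30\cdot\frac{\sigma\lambda_1}{c^2L^2}.$$

## IV. EXAMPLES

Both examples use $\zeta=1$ and $\rho=0.7$, as in [4], and $\mathbf E=\mathbf R^n$.

*Example 1 (both sides of the threshold on one problem):* Let $T(y)=Ay$ with $A=\operatorname{tridiag}(-1,2,-1)$, and let $\theta_k=1/(2k+5)^2$. Assume that $3$ does not divide $n+1$.

The eigenvalues $2-2\cos(j\pi/(n+1))$ are algebraic integers different from $1$. None of them equals $(10/7)^i$, so $A$ is nonresonant. As $n\to\infty$, they become dense in $[0,4]$, with $\lambda_1\to0$ and $\lambda_2/\lambda_1\to4$. So for each $c>1$, condition (H) holds with $\alpha=1$ and nondegenerate intervals $J_2,J_3$ once $n$ is large.

Fix $c'<1<c''$ and an $n$ that is large enough for $c''$. As $\sigma\to0$, the supremum of $1/(1-R)$ over starting pairs is $O(\log(1/\sigma))$ for $c=c'$. It is $\Theta(1/\sigma)$ for $c=c''$.

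*Example 2 (the logarithm is attained for $c=0$):* Let $c=0$, $\theta_k=0$ and $T=A=\operatorname{diag}(0.05,1.1)$, which is nonresonant. Write the residual as $(r',r'')$, put $u=(r''/r')^2$, and start with $0<u<9.5$.

The step $\alpha=1$ is accepted exactly when $9.5-u\ge10\sigma(1+u)$. In that case

$$\gamma=\frac{0.95-0.1u}{0.9025+0.01u}\le\frac{9.5-u}9,$$

and $r',r''$ are multiplied by $1-0.0475\gamma$ and $1+0.11\gamma$ respectively. So $|r''|$ increases and $u\le u^+\le(1+0.4\gamma)u$. It follows that $9.5-u^+\ge\frac12(9.5-u)$.

A rejection requires $9.5-u<105\sigma$. At $u=9.5$, the step $\alpha=0.7$ is accepted for small $\sigma$. It multiplies $r'$ by $0.925\ldots$ and $r''$ by $0.610\ldots$, which gives $u^+=4.13\ldots$ By continuity, for small $\sigma$ every reduced step leaves $u^+<4.5$ and at least half of $|r''|$.

Consecutive reduced steps are therefore separated by at least $\log_2(1/(21\sigma))$ full steps. Hence

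$$R\ge2^{-1/\log_2(1/(21\sigma))}.$$

With Theorem 3.5, this gives $1-R=\Theta(1/\log(1/\sigma))$.

*Remark 4.1:* Our theorems are asymptotic and do not predict the iteration counts in [4]. The following observation is only heuristic. In Problem 6 of [4] the Jacobian is close to $I$, so $t_k\approx t_*$ gives $s_k\approx1-\alpha_kc^2$. For $c=2$ and $\alpha_k=0.7^4$ this equals $0.0396$. Trial steps that are only just accepted are thus a plausible cause of the slowdown reported there.

## V. CONCLUSION

For summable inertia and interior solutions with a nonresonant symmetric positive definite Jacobian, the coefficient of $\beta_k$ has the critical value $1$. Below it, a small line search constant $\sigma$ costs at most a factor of order $\log(1/\sigma)$ in the asymptotic number of iterations per digit. At $c=1$ the cost is still $o(1/\sigma)$. Above it, under (H) and with $\theta_0,\theta_1>0$, the cost has the worst possible order $1/\sigma$ on an open set of starting pairs.

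Three questions remain open. Our slow starting pairs form a small set and rely on the first two inertial steps, and we do not know whether starts with $y_{-1}=y_0$ reach the same rays. We have shown that the logarithm is attained only for $c=0$. We do not know whether the exponent $2/3$ at $c=1$ is optimal.
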